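\documentclass[aps,prl,onecolumn,amsmath,amssymb]{revtex4-1}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\artanh}{\operatorname{artanh}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}}
\newcommand{\pf}{\par\smallskip\noindent\emph{Proof.} }
\newcommand{\done}{\hfill$\square$\par\medskip}

\begin{document}

\title{A sum rule for information encoding across timescales in neural populations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\noindent Can one neural circuit encode both brief and prolonged stimuli efficiently? We consider stationary networks with any number of populations, any Lipschitz nonlinearity, and additive isotropic white noise. Let $\eta(T)$ be the fraction of the available Fisher information on a weak step stimulus of duration $T$ that is held in the instantaneous activity. We prove that $\int\eta(T)^p\,dT/T$ is bounded independently of the size and timescales of the network, with $p=\pi/(\pi-2\theta)$. The angle $\theta$, assumed smaller than $\pi/2$, measures the time asymmetry of spontaneous correlations. In the standard linear two-population model, it measures the tightness of the excitation-inhibition balance. The exponent is optimal. Any profile prescribed on finitely many $e$-folds of $T$, with integral at most one, is reached by a linear excitatory-inhibitory network of unrestricted size and weights, up to a factor that stays bounded and tends to one as $\theta\to\pi/2$. Hence, the best efficiency that can be sustained over $L\ge1$ $e$-folds is of order $L^{-(1-2\theta/\pi)}$. The upper bound extends to the mutual information for finite stimuli of bounded detectability.
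\end{abstract}

\maketitle

\noindent The signals that reach a neural circuit last from milliseconds to minutes, and their duration is rarely known in advance. Slow relaxation helps to average out noise, but it also mixes a recent stimulus with older fluctuations. The intrinsic timescales of the cortex are widely spread \cite{murray}, and banks of integrators with geometrically spaced rates have been proposed as a scale-invariant record of the past \cite{shankar}. Yet, it is unclear how many timescales a noisy network can serve at once, and which property of its connectivity sets this number.

Barzon, Busiello, and Nicoletti \cite{bbn} exposed this tension in a model with one excitatory and one inhibitory population. They found that long-time information peaks at the edge of stability, whereas the initial sensitivity peaks at stronger inhibition, and they interpreted this as an intrinsic trade-off. Finite observation times similarly move the optimum of random networks away from criticality \cite{azizpour}. The closest general law is due to Ganguli, Huh, and Sompolinsky \cite{ghs}: in a linear network of $N$ units, the Fisher information summed over all lags equals one for normal connectivity, and is at most $N$ otherwise. This law has recently been developed for finite horizons \cite{lee}. The corresponding capacity of nonlinear systems is bounded by the number of readout variables \cite{dambre}. Thermodynamic bounds relate precision and speed to dissipation, for systems that obey detailed balance at fixed input \cite{lahiri,chen}. None of these results gives a size-independent constraint that links different stimulus durations in a nonlinear, nonreciprocal network.

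In this work, we derive such a constraint and show that, up to a constant factor, it is the only one. It is a sum rule over logarithmic time, whose exponent depends on the network through a single angle. The sensitivity and the long-time accuracy of Ref.~\cite{bbn} are the two ends of the curve that it constrains. Complete proofs are given in the Supplemental Material (SM).

We describe the activity $x\in\R^N$ of $N$ populations by
\begin{equation}\label{eq:model}
dx_t=[F(x_t)+b\,h(t)]\,dt+\sqrt{2D}\,dW_t ,
\end{equation}
where $h$ is the input, $b$ is a unit vector, and $W$ is a standard Brownian motion. Throughout, a \emph{network} is a system of this form with $F$ globally Lipschitz and with a stationary distribution $\nu$ at $h=0$. The main example is $F_i=-r_ix_i+\sum_jA_{ij}f(x_j)$, with leak rates $r_i$, connectivity $\hat A$, and activation function $f$. The model of Ref.~\cite{bbn} has $N=2$, $r_i=r$, and both rows of $\hat A$ equal to $(w,-kw)$.

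The network is stationary before the stimulus and is read out at time zero. We write the input received a time $s$ earlier as $h(-s)=a\sqrt{2D}\,\psi(s)$. The \emph{waveform} $\psi$ is a real function on $(0,\infty)$ with
\begin{equation*}
\kappa(\psi)=\|\psi\|_1\,V(\psi)<\infty ,
\end{equation*}
where $V$ is the total variation of $\psi$ extended by zero to $\R$. Let $J[\psi]$ be the Fisher information of $x_0$ on the amplitude $a$, at $a=0$. An ideal observer of the whole trajectory has Fisher information $\|\psi\|_2^2$, whatever the connectivity. For $\|\psi\|_2=1$, we thus define the \emph{efficiency} at duration $T$ as
\begin{equation}
\eta(T)=J[\psi_T]\in[0,1],\qquad \psi_T(s)=T^{-1/2}\psi(s/T).
\end{equation}
This comparison between state and trajectory is in the spirit of the sensory capacity \cite{hartich}. A step stimulus has $\psi=1_{[0,1]}$ and $\kappa=2$. In a linear network, a step of Gaussian intensity with variance $\sigma_h^2$ yields the mutual information $\frac12\ln[1+\sigma_h^2T\eta(T)/2D]$, which is the curve studied in Ref.~\cite{bbn}.

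To quantify nonreciprocity, let $P_t=e^{-t\cL}$ be the transition semigroup of the spontaneous activity on $L^2(\nu)$. The \emph{angle} of the network is the least $\theta\in[0,\pi/2]$ such that, for all complex $\varphi\in\dom\cL$,
\begin{equation}\label{eq:sector}
\ip{\cL\varphi}{\varphi}\in\mathcal S_\theta=\{\varrho e^{i\alpha}:\varrho\ge0,\ |\alpha|\le\theta\}.
\end{equation}
This is the sector condition of Markov process theory \cite{varadhan}. Splitting $\varphi$ into real and imaginary parts gives
\begin{equation*}
\tan\theta=\sup_{u,v}\ \lim_{t\to0^+}\frac{C_{uv}(t)-C_{vu}(t)}{2\sqrt{[C_{uu}(0)-C_{uu}(t)][C_{vv}(0)-C_{vv}(t)]}},
\end{equation*}
where $C_{uv}(t)=\E[u(x_t)v(x_0)]$ and $u,v\in\dom\cL$ are real and nonconstant. Thus, $\tan\theta$ is the largest value of the correlation asymmetry of Ohga, Ito, and Kolchinsky \cite{ohga}, and it vanishes under detailed balance. Every stable linear network has $\theta<\pi/2$. For $f=\tanh$ and any $N$, we have $\sin\theta\le g$ whenever the matrix $A_{ij}/\sqrt{r_ir_j}$ has norm $g<1$. For the linear model of Ref.~\cite{bbn}, we find (see SM)
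\begin{equation}\label{eq:balance}
\tan\theta=\frac{w+kw}{2r+kw-w}.
\end{equation}
This is the total synaptic strength divided by the damping that remains once excitation and inhibition have canceled. In this model, $\theta\to\pi/2$ exactly in the tightly balanced limit $w/r\to\infty$, $k\to1$. At the edge of stability, $k=1-r/w$, the tangent keeps the finite value $2w/r-1$.

Our main result is the following.

\head{Theorem 1 (sum rule).} \emph{Let a network have angle at most $\theta<\pi/2$, and let $\psi$ be a waveform with $\|\psi\|_2=1$. Then}
\begin{equation}\label{eq:sumrule}
\int_0^\infty\eta(T)^p\,\frac{dT}{T}\le22\ln(5\kappa)\,p^{3/2},\qquad p=\frac{\pi}{\pi-2\theta}.
\end{equation}
\emph{If detailed balance holds and $\nu$ has a finite second moment, then for a step $\int_0^\infty\eta(T)\,dT/T=4\ln2$.}
\medskip

The number of populations, the nonlinearity, and the relaxation rates enter Eq.~\eqref{eq:sumrule} only through $\theta$. Under detailed balance, efficiency is conserved: a large multistable or nearly critical network has the same total as a single leaky unit, and tuning can only redistribute it among durations. Nonreciprocity raises the exponent, so that moderate efficiencies take a smaller share of the budget.

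Crucially, the whole range allowed by this exponent is accessible to networks that obey Dale's law.

\head{Theorem 2 (converse).} \emph{Let $\psi\ge0$ be a waveform with $\|\psi\|_2=1$. There are constants $c_\psi(\theta)$, bounded away from zero on $0<\theta<\pi/2$ and tending to one as $\theta\to\pi/2$, with the following property. Let $r>0$, and let $a_j\ge0$, $j\in\mathbb Z$, be finitely supported with $\sum_ja_j^p\le1$. Then some stable linear network of angle at most $\theta$ satisfies}
\begin{equation}
\eta(T)\ge c_\psi(\theta)\,a_j\qquad\text{for all }j\text{ and all }T\in[e^j,e^{j+1}].
\end{equation}
\emph{It consists of excitatory populations and one inhibitory population, all with leak rate $r$, and the input reaches a single excitatory population.}
\medskip

The two theorems determine how well speed and accuracy can be combined. Fix $\psi$ as in Theorem 2. Let $\eta_*(L,\theta)$ be the supremum, over all networks of angle at most $\theta$, of the worst efficiency in a window $[T_0,T_0e^L]$. We take $T_0$ as the unit of time, and apply Theorem 2 with $\lceil L\rceil$ values $a_j=\lceil L\rceil^{-1/p}$. For $L\ge1$ and $0<\theta<\pi/2$, we obtain
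\begin{equation}\label{eq:window}
2^{-1/p}c_\psi(\theta)\ \le\ L^{1-2\theta/\pi}\,\eta_*(L,\theta)\ \le\ \bigl[22\ln(5\kappa)\,p^{3/2}\bigr]^{1/p}.
\end{equation}
Both bounds lie between positive constants that depend only on $\psi$, and both tend to one as $\theta\to\pi/2$. Hence, no smaller exponent gives a uniform bound in Eq.~\eqref{eq:sumrule}, and nonlinearities improve $\eta_*$ by at most a constant factor. Since $\tan\theta=\cot(\pi/2p)$, Eq.~\eqref{eq:window} also gives the threshold angle $\theta_*$ for sustaining a fixed efficiency $\eta_0\in(0,1)$:
\begin{equation}\label{eq:cost}
\tan\theta_*=\Bigl(\frac2\pi+o(1)\Bigr)\frac{\ln L}{\ln(1/\eta_0)},\qquad L\to\infty .
\end{equation}
Scale-free encoding thus requires unbounded nonreciprocity, but the cost grows only as the double logarithm of the ratio between the longest and the shortest duration.

We now move beyond infinitesimal stimuli. To compare different durations, we scale the amplitude as $T^{-1/2}$, which keeps the information of the ideal observer fixed.

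\head{Theorem 3 (mutual information).} \emph{Let a network have angle at most $\theta<\pi/2$.}

\emph{(a) Let $h(-s)=\sqrt{2D}\,\Psi_T(s)$, where $\Psi$ is a random waveform, not normalized and independent of the network noise. The mutual information $I(T)$ between $x_0$ and $\Psi$ satisfies}
\begin{equation}\label{eq:mi}
\Bigl(\int_0^\infty I(T)^p\,\frac{dT}{T}\Bigr)^{1/p}\le90\,\E\bigl[\kappa(\Psi)\,e^{2\|\Psi\|_2^2}\bigr].
\end{equation}

\emph{(b) Let the network be linear, and let the input be the stationary switching process of Ref.~\cite{bbn}. Its levels are $h_i=ia\sqrt{2D/T}$, $i=0,\dots,M$, with $a>0$, and its rates are $q_\uparrow/T$ for $0\to i$ and $q_\downarrow/T$ for $i\to0$. If $I(T)$ is the stationary mutual information between $x_0$ and $h(0)$, the left side of Eq.~\eqref{eq:mi} is at most $90M^2a^2/q_\downarrow$.}
\medskip

Taken together, these results show that the trade-off found in Ref.~\cite{bbn} belongs to a general law, valid for every network with $\theta<\pi/2$. The quantity that relaxes it is nonreciprocity. With two populations, this is the tightness of the balance. In larger networks it may have other sources: in our construction, it resides in structured excitatory connections, while inhibition cancels their mean. The inequality \eqref{eq:sumrule} also holds for finite Markov jump networks (see SM). There, $\tan\theta$ is at most the largest cycle affinity divided by $2\pi$ \cite{ohga}, so that encoding over many timescales requires thermodynamic driving.

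Our results have some limits. The constants are not optimized, so Eq.~\eqref{eq:window} is a scaling law and is not numerically restrictive for narrow windows. The networks of Theorem 2 have no bound on their size or weights, and Eq.~\eqref{eq:mi} deteriorates quickly for strong stimuli. It remains open which strongly coupled nonlinear networks have $\theta<\pi/2$, and which profiles survive when synapses are bounded.

\clearpage
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}\textbf{\large Supplemental Material}\end{center}

For a matrix $S$, we write $\re S=(S+S^*)/2$ and $\im S=(S-S^*)/2i$, and inequalities refer to quadratic forms. We call $S$ \emph{$\theta$-sectorial} if $\xi^*S\xi\in\mathcal S_\theta$ for all $\xi$. This property is preserved by congruences $S\mapsto C^*SC$ and by adding positive semidefinite matrices. We set
\[
\gamma=2\theta/\pi=1-1/p .
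\]
We assume $0<\theta<\pi/2$, since the upper bounds at $\theta=0$ follow by Fatou's lemma. Outside Sec.~S4, $k$ denotes an index.

\section*{S1. Fisher information and linear response}

Let $x_t$, $t\in\R$, be the stationary unstimulated process. Set $B_t=b\cdot W_t$, with $B_0=0$, and $B(\psi)=\int_{-\infty}^0\psi(-t)\,dB_t$. By Girsanov's theorem, the input $h(-s)=\sqrt{2D}\,\psi(s)$ multiplies the law of the trajectory by
\[
\cZ=\exp\bigl[B(\psi)-\tfrac12\|\psi\|_2^2\bigr].
\]
If $\psi$ has unbounded support, this is the $L^2$ limit of the densities of truncated inputs, and we take it as the definition. The law of $x_0$ has density $\rho_\psi=\E[\cZ|x_0]$ with respect to $\nu$. The derivative of $\rho_{a\psi}$ at $a=0$ is $\E[B(\psi)|x_0]$, so that
\begin{equation}\label{eq:var}
J[\psi]=\E\bigl[\E[B(\psi)|x_0]^2\bigr]=\sup_\varphi\ \E[\varphi(x_0)B(\psi)]^2 ,
\end{equation}
where the supremum is over real $\varphi\in\dom\cL$ with $\|\varphi\|=1$.

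\head{Lemma 1.} \emph{There is a linear functional $\beta$ on the real elements of $\dom\cL$, with $\beta(\varphi)^2\le2\ip{\cL\varphi}{\varphi}$, such that the following holds. If $\varphi\in\dom\cL$ is real, $\|\varphi\|=1$, and $y=\int_0^\infty\psi(s)P_s\varphi\,ds$, then}
\[
\E[\varphi(x_0)B(\psi)]=\beta(y),\qquad\|y\|\le\|\psi\|_1,\qquad\|\cL y\|\le V(\psi),\qquad2\ip{\cL y}{y}\le\|\psi\|_2^2 .
\]

\pf The process $N_t=\varphi(x_t)-\varphi(x_0)+\int_0^t\cL\varphi(x_s)\,ds$ is a square-integrable martingale, and the pair $(N,B)$ has stationary increments. Hence, $\E N_t^2$ and $\E[N_tB_t]$ are linear in $t$. Since $\E[\varphi(x_t)-\varphi(x_0)]^2=2\ip{\varphi-P_t\varphi}{\varphi}$, the first equals $2t\ip{\cL\varphi}{\varphi}$. We define $\beta$ by $\E[N_tB_t]=t\beta(\varphi)$, and its bound follows from the Cauchy--Schwarz inequality. In particular, $\beta$ is continuous in the graph norm of $\cL$.

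We have $\E[\varphi(x_t)B_t]=t\beta(\varphi)+O(t^{3/2}\|\cL\varphi\|)$. By the Markov property, uniformly in $s\ge0$,
\[
\E[\varphi(x_0)(B_{-s}-B_{-s-t})]=t\,\beta(P_s\varphi)+O(t^{3/2}).
\]
Summing over fine partitions gives $\E[\varphi(x_0)B(\psi)]=\int\psi(s)\beta(P_s\varphi)\,ds$ for indicators of intervals. Both sides are continuous in $\psi\in L^2$, because
\begin{equation}\label{eq:energy}
\int_0^\infty2\ip{\cL P_s\varphi}{P_s\varphi}\,ds\le\|\varphi\|^2 .
\end{equation}
This proves the identity. The bound on $\|y\|$ is immediate. Integration by parts gives $\cL y=\int_{[0,\infty)}P_s\varphi\,d\psi(s)$, whence $\|\cL y\|\le V(\psi)$. The last bound follows from Eq.~\eqref{eq:energy} and the Cauchy--Schwarz inequality, since $\ip{\cL\varphi}{\varphi}^{1/2}$ is a seminorm on real functions.\done

\section*{S2. An inequality for triangular sectorial matrices}

That triangularity ties the real part of an operator to its imaginary part is classical in the theory of Volterra operators \cite{gk}. The bound on the logarithm of a sectorial matrix goes back to Kato's work on fractional powers \cite{kato}, and the functions $g_k$ below are rescaled Takenaka--Malmquist functions \cite{takenaka}. We combine these tools in a form that remains accurate as $\theta\to\pi/2$.

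\head{Lemma 2.} \emph{Let $S$ be an upper triangular $\theta$-sectorial matrix with $S_{kk}=\omega_k^\gamma$, where $0<\omega_k<1$. Then}
\[
\re S\le\Bigl(1+\sum_k\artanh\omega_k\Bigr)I .
\]

\pf Let $Y=\ln S$. It is upper triangular, with real diagonal $Y_{kk}=\gamma\ln\omega_k$. The matrix $S'=e^{i\theta}S$ has $\im S'\ge0$, so $\im(S'+t)^{-1}\le0$ for $t>0$. From
\[
Y+i\theta I=\ln S'=\int_0^\infty\bigl[(1+t)^{-1}-(S'+t)^{-1}\bigr]dt
\]
we get $\im Y\ge-\theta I$. The same argument with $e^{-i\theta}S$ gives $\im Y\le\theta I$.

For a unit vector $\xi$, define
\[
b_k(z)=\frac{1-\omega_kz}{1+\omega_kz},\qquad g_k(z)=\frac{\sqrt{1-\omega_k^2}}{1+\omega_kz}\prod_{i<k}b_i(z),\qquad Q(z)=\sum_{j<k}\bar\xi_jY_{jk}\xi_k\,g_j(-z)g_k(z).
\]
For $j<k$, the poles in the right half-plane cancel:
\begin{equation}\label{eq:gg}
g_j(-z)g_k(z)=\frac{\sqrt{(1-\omega_j^2)(1-\omega_k^2)}}{(1+\omega_jz)(1+\omega_kz)}\prod_{j<i<k}b_i(z).
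\end{equation}
Thus, $Q$ is analytic for $\re z\ge0$ and is $O(z^{-2})$ at infinity. Cauchy's formula gives $\int Q(iy)(1-iy)^{-1}dy=2\pi Q(1)$ and $\int Q(iy)(1+iy)^{-1}dy=0$. Subtracting and taking real parts,
\begin{equation}\label{eq:conj}
\re Q(1)=-\frac1\pi\int_\R\im Q(iy)\,\frac{y\,dy}{1+y^2}.
\end{equation}
On the imaginary axis, $g_j(-iy)=\overline{g_j(iy)}$. With $\zeta_k=\xi_kg_k(iy)$, we therefore have $\im Q(iy)=\zeta^*(\im Y)\zeta$, because the diagonal of $Y$ is real. Hence,
\[
|\im Q(iy)|\le\theta\sum_k|\xi_k|^2\,\frac{1-\omega_k^2}{1+\omega_k^2y^2}.
\]
We insert this in Eq.~\eqref{eq:conj} and use $\int_\R|y|\,dy/[(1+y^2)(1+\omega^2y^2)]=2\ln(1/\omega)/(1-\omega^2)$. The result is
\begin{equation}\label{eq:Q}
\re Q(1)\le\gamma\sum_k|\xi_k|^2\ln(1/\omega_k)=-\sum_k|\xi_k|^2Y_{kk}.
\end{equation}

Set $\alpha_k=\artanh\omega_k$, $\alpha=\sum_k\alpha_k$, and $s_k=\alpha_k+2\sum_{i<k}\alpha_i\in[0,2\alpha]$. Since $b_k(1)=e^{-2\alpha_k}$, Eq.~\eqref{eq:gg} equals $e^{s_j-s_k}$ at $z=1$. With $C=\diag(e^{s_k})$, Eq.~\eqref{eq:Q} says that $\re(CYC^{-1})\le0$. Therefore, $CSC^{-1}=\exp(CYC^{-1})$ is a contraction. As $S$ is triangular, this gives
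\[
K\circ\re S=\re(CSC^{-1})\le I,\qquad K_{jk}=e^{-|s_j-s_k|},
\]
where $\circ$ is the entrywise product.

Finally, the measure $m=\frac12(\delta_0+\delta_{2\alpha}+1_{[0,2\alpha]}dt)$ has mass $1+\alpha$, and $\int e^{-|s-t|}dm(t)=1$ for $s\in[0,2\alpha]$. The Cauchy--Schwarz inequality for the positive definite kernel $e^{-|s-t|}$ gives $|\sum_kc_k|^2\le(1+\alpha)\,c^*Kc$ for all $c$. In other words, $(1+\alpha)K$ dominates the matrix of ones. Since $\re S\ge0$, the Schur product theorem yields $\re S\le(1+\alpha)K\circ\re S\le(1+\alpha)I$.\done

\head{Lemma 3.} \emph{Let $Z$ be an upper triangular $\theta$-sectorial matrix with unit diagonal. If $v$ is real and $vv^\top\le\re Z$, then}
\[
\sum_k|v_k|^{2p}\le\frac{4p^{3/2}}{1+\ln p}.
\]

\pf We discard the indices with $v_k=0$, and note that $|v_k|\le1$. Set $c=1/(2\sqrt p)$, $\omega_k=c|v_k|^{2p}$, and $\Omega=\diag(\omega_k)$. Lemma 2, applied to $S=\Omega^{\gamma/2}Z\Omega^{\gamma/2}$, gives $\sum_k\omega_k^\gamma v_k^2\le1+\sum_k\artanh\omega_k$. We have $p\gamma+1=p$, and $\artanh\omega_k\le|v_k|^{2p}\artanh c$ by convexity. Hence,
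\[
(c^\gamma-\artanh c)\sum_k|v_k|^{2p}\le1 .
\]
Now $c^\gamma\ge c[1+\ln(1/c)/p]$, while $\artanh c\le c+c^3/[3(1-c^2)]\le c[1+1/(9p)]$. Since $\ln2-1/9>1/2$, the prefactor is at least $c(1+\ln p)/(2p)$.\done

\section*{S3. Proof of the sum rule}

The idea is to collect the best readouts for geometrically spaced durations into one sectorial matrix, which is almost triangular.

Set $d=2\ln(1+4\kappa p)$ and $T_k=Te^{kd}$, with $k$ in a finite interval of integers. Choose real unit vectors $\varphi_k\in\dom\cL$, and define
\[
y_k=\int_0^\infty\psi_{T_k}(s)P_s\varphi_k\,ds,\qquad u_k=\beta(y_k),\qquad G_{jk}=2\ip{\cL y_j}{y_k}.
\]
The real matrix $G$ is $\theta$-sectorial by Eq.~\eqref{eq:sector}. Lemma 1 gives $uu^\top\le\re G$, $G_{kk}\le1$, and
\[
|G_{jk}|\le2V(\psi_{T_j})\|\psi_{T_k}\|_1=2\kappa\,e^{-(j-k)d/2}.
\]
The strictly lower triangular part $E$ of $G$ thus has $\|E\|\le2\kappa/(e^{d/2}-1)=1/(2p)$. We remove it by setting
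\[
Z=\frac{G+(p^{-1}I-E-E^\top)+\diag(1-G_{kk})}{1+1/p}.
\]
Both matrices added to $G$ are positive semidefinite. Therefore, $Z$ is $\theta$-sectorial and $\re Z\ge uu^\top/(1+1/p)$. Moreover, $Z$ is upper triangular with unit diagonal. Lemma 3 and $(1+1/p)^p\le e$ give $\sum_k|u_k|^{2p}\le4ep^{3/2}/(1+\ln p)$.

We take the supremum over each $\varphi_k$ using Eq.~\eqref{eq:var}, and let the interval of indices grow. This yields
\[
\sum_{k\in\mathbb Z}\eta(Te^{kd})^p\le\frac{4e\,p^{3/2}}{1+\ln p}.
\]
Since $1=\|\psi\|_2^2\le\|\psi\|_1\|\psi\|_\infty\le\kappa/2$, we have $d\le2\ln(5\kappa)(1+\ln p)$. Integration over $\ln T\in[0,d]$ proves Eq.~\eqref{eq:sumrule}, as $8e<22$.

Under detailed balance, $\cL$ is self-adjoint. The bound on $\beta$ gives $\beta(\varphi)=\sqrt2\ip{\cL^{1/2}\varphi}{\chi}$ for some $\chi\perp\ker\cL$ with $\|\chi\|\le1$. If $\nu$ has a finite second moment, then $\varphi=b\cdot x$ lies in $\dom\cL$ and has $N_t=\sqrt{2D}B_t$. The bound on $\beta$ is then attained, so $\|\chi\|=1$. If $m_\chi$ is the spectral measure of $\chi$, Eq.~\eqref{eq:var} and Lemma 1 give
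\begin{equation}\label{eq:Phi}
\eta(T)=\int_{(0,\infty)}\Phi(\lambda T)\,dm_\chi(\lambda),\qquad\Phi(z)=2z\Bigl(\int_0^\infty\psi(s)e^{-zs}ds\Bigr)^2 .
\end{equation}
For a step, $\int\eta\,dT/T=2\int_0^\infty(1-e^{-z})^2z^{-2}dz=4\ln2$. This completes the proof of Theorem 1.\done

The proof of Eq.~\eqref{eq:sumrule} uses only that $x$ is a stationary Markov process and that $B$ is a martingale with jointly stationary increments and $\E B_t^2=t$. It therefore applies to an irreducible finite jump network whose log-rates depend linearly on the input. There, $B_t$ is the compensated sum of the log-rate sensitivities over the jumps, normalized to unit variance rate.

\section*{S4. The angle of linear and contracting networks}

Let $F(x)=-\hat Mx$ be stable, with stationary covariance $\Sigma$, so that $\hat M\Sigma+\Sigma\hat M^\top=2DI$. Polynomials form a core of $\cL$, and Gaussian integration by parts gives $\ip{\cL\varphi}{\varphi}=\E[\nabla\varphi^\top\hat M\Sigma\nabla\bar\varphi]$. Thus, the angle of the network is the least $\theta$ for which $\hat M\Sigma$ is $\theta$-sectorial. It is smaller than $\pi/2$, because $\re(\hat M\Sigma)=DI$.

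For $N=2$, write $\hat M\Sigma=D(I+s\epsilon)$, where $\epsilon_{12}=-\epsilon_{21}=1$ and $\epsilon_{ii}=0$. The symmetry of $\Sigma$ gives $\hat M-\hat M^\top=s(\hat M\epsilon+\epsilon\hat M^\top)=s(\operatorname{tr}\hat M)\epsilon$. Therefore,
\begin{equation}\label{eq:two}
\tan\theta=|M_{12}-M_{21}|/\operatorname{tr}\hat M ,
\end{equation}
which is Eq.~\eqref{eq:balance} for $\hat M=rI-\hat A$.

The next criterion serves only to check the hypothesis of Theorem 1 in nonlinear examples.

\head{Lemma 4.} \emph{Let $F$ be smooth, with bounded derivatives of all positive orders. Suppose that $\hat M(x)=-\nabla F(x)$ is $\theta$-sectorial and $\re\hat M(x)\ge mI$ for all $x$, with $m>0$. Then the network has angle at most $\theta$.}

\pf The law $\nu$ has all moments. Smooth functions with polynomially bounded derivatives are preserved by $P_t$, $\cL$, and $\partial_i$, and form a core. We work with such functions, for which
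\[
\operatorname{Cov}(\varphi,\chi)=2D\int_0^\infty\ip{\nabla P_t\varphi}{\nabla P_t\chi}dt,\qquad\nabla\cL\varphi=\cL\nabla\varphi+\hat M^\top\nabla\varphi .
\]
For a functional $H$, set $(\cT H)(\varphi)=2D\int_0^\infty\sum_iH(\partial_iP_t\varphi)\,dt$. Fix $\varphi$, and let $V_n=(\cT^n\Var)(\varphi)$ and $H_n=(\cT^n\|\cL\,\cdot\|^2)(\varphi)$. The two identities and Minkowski's inequality give
\[
V_{n+1}\le V_n,\qquad\sqrt{H_{n+1}}\le\sqrt{H_n}+\sup_x\|\hat M(x)\|\sqrt{V_n}.
\]
For $\mathfrak a(\varphi)=\ip{\cL\varphi}{\varphi}$, they give $\mathfrak a=\mathfrak s+\cT\mathfrak a$, where
\[
\mathfrak s(\varphi)=2D\int_0^\infty\ip{\hat M^\top\nabla P_t\varphi}{\nabla P_t\varphi}dt\in\mathcal S_\theta,\qquad\re\mathfrak s\ge m\Var .
\]
By iteration, $\mathfrak a=\sum_{j<n}\cT^j\mathfrak s+\cT^n\mathfrak a$, with $|\cT^n\mathfrak a(\varphi)|\le\sqrt{V_nH_n}$. Real parts give $m\sum_nV_n\le\re\mathfrak a(\varphi)$. Hence, $H_n=O(n)$ and $\liminf nV_n=0$. The remainder vanishes along a subsequence, so $\mathfrak a(\varphi)\in\mathcal S_\theta$.\done

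For $f=\tanh$, the matrix $\hat M(x)$ is congruent to $I-\hat K(x)$, with $K_{ij}=A_{ij}f'(x_j)/\sqrt{r_ir_j}$ and $\|\hat K\|\le g$. For $g<1$, Lemma 4 thus gives $\sin\theta\le g$.

\section*{S5. Networks that saturate the sum rule}

We prove Theorem 2 in five steps. Dressing a sectorial matrix with geometrically spaced rates follows McIntosh's counterexample to the abstract square root problem \cite{mcintosh}. The separation of a balanced mean connectivity from a zero-sum structured part follows Ref.~\cite{rajan}.

\head{Step 1: a triangular matrix with the required profile.} We may assume that some $a_j$ is positive. Fix $q>1$ and an integer $m_0\ge0$, to be chosen below. Let $\alpha_k$ be the largest $a_j^p$ for which $[e^j,e^{j+1}]$ meets $[q^k,q^{k+1}]$. Then $\sum_k\alpha_k\le N_q=2+1/\ln q$. Let $k$ range over a finite interval that contains all integers within $m_0$ of the support of $\alpha$. On this interval, take $\omega_k$ proportional to $\sum_i\alpha_i2^{-|k-i|}$, with $\sum_k\omega_k=1$. Set $u_k=\omega_k^{1/(2p)}$. Then
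\begin{equation}\label{eq:weights}
\tfrac12\le\omega_{k+1}/\omega_k\le2,\qquad u_k^2\ge(\alpha_k/3N_q)^{1/p}.
\end{equation}

Let $X$ be upper triangular, with $X_{kk}=\omega_k$ and $X_{jk}=2\sqrt{\omega_j\omega_k}$ for $j<k$. Its real part is the orthogonal projection on the vector $(\sqrt{\omega_k})$. Kato's theorem \cite{kato} states that $\re X\ge0$ implies that $X^\gamma$ is $(\pi\gamma/2)$-sectorial for $0<\gamma<1$. We also use the known inequality $\re X^\gamma\ge(\re X)^\gamma$ \cite{bedrani}. It follows from
\[
X^\gamma=\frac{\sin\pi\gamma}{\pi}\int_0^\infty t^{\gamma-1}\bigl[I-t(t+X)^{-1}\bigr]dt,\qquad\re(t+X)^{-1}\le(t+\re X)^{-1}.
\]
Here, $(\re X)^\gamma=\re X$. With $\Omega=\diag(\omega_k)$, the real matrix $Z=\Omega^{-\gamma/2}X^\gamma\Omega^{-\gamma/2}$ is therefore $\theta$-sectorial and upper triangular, with unit diagonal and
\[
R:=\re Z\ge uu^\top .
\]
In particular, $|R_{jk}|\le1$ and $|Z_{jk}|\le2$. Moreover, $R>0$. Indeed, $\pm\im Z\le R\tan\theta$, so a null vector of $R$ would be a null vector of $Z$.

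\head{Step 2: a linear network and its modes.} Set $\lambda_k=q^{-k}$, $\Lambda=\diag(\lambda_k)$, $H=\Lambda^{1/2}Z\Lambda^{1/2}$, and $\Gamma=(H+H^\top)^{1/2}$. Consider
\[
dz=-Hz\,dt+\sqrt2\,\Lambda^{1/2}u\,\frac{h(t)}{\sqrt{2D}}\,dt+\Gamma\,dW .
\]
Its stationary covariance is $I$. The process $x=\sqrt{2D}\,\Gamma^{-1}z$ solves Eq.~\eqref{eq:model}, with $\hat M_0=\Gamma^{-1}H\Gamma$ and input vector $b'=\sqrt2\,\Gamma^{-1}\Lambda^{1/2}u$. Since $uu^\top\le R$, we have $|b'|\le1$. Replacing $b'$ by $b_0=b'/|b'|$ can only increase the Fisher information. The matrix $\hat M_0\Sigma=2D\,\Gamma^{-1}H\Gamma^{-1}$ is congruent to $Z$, so the angle is at most $\theta$ by Sec.~S4.

Define $y^{(k)}$ by $y^{(k)}_j=0$ for $j<k$, $y^{(k)}_k=1$, and
\begin{equation}\label{eq:rec}
(q^{j-k}-1)\,y^{(k)}_j=\sum_{k\le i<j}y^{(k)}_iZ_{ij}\qquad(j>k).
\end{equation}
Then $\Lambda^{-1/2}y^{(k)}$ is a left eigenvector of $H$ with eigenvalue $\lambda_k$. By induction and $|Z_{ij}|\le2$,
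\begin{equation}\label{eq:tail}
\|y^{(k)}\|_1\le\Pi_q=\prod_{m\ge1}\frac{q^m+1}{q^m-1},\qquad|y^{(k)}_{k+m}|\le\frac{2\Pi_q}{q^m-1}.
\end{equation}
Under the input $h(-s)=a\sqrt{2D}\,\psi_T(s)$, the modes $\zeta_k=y^{(k)}\cdot\Lambda^{-1/2}z_0/\sqrt2$ satisfy
\begin{equation}\label{eq:modes}
\E\zeta_k=a\,(y^{(k)}\cdot u)\int_0^\infty\psi_T(s)e^{-\lambda_ks}ds,\qquad\operatorname{Cov}(\zeta_j,\zeta_k)=\frac{y^{(j)}\cdot Ry^{(k)}}{\lambda_j+\lambda_k}.
\end{equation}
By Eq.~\eqref{eq:var}, every linear combination $\zeta$ of the modes gives $\eta(T)\ge(\partial_a\E\zeta)^2/\Var\zeta$. In the next two steps, $\alpha_k>0$ and $T\in[q^k,q^{k+1}]$.

\head{Step 3: a bound uniform in $\theta$.} Take $q=16$ and $m_0=0$, so that $\Pi_q<1.15$. By Eqs.~\eqref{eq:weights} and \eqref{eq:tail},
\[
y^{(k)}\cdot u\ge u_k\Bigl(1-2.3\sum_{m\ge1}\frac{2^{m/2}}{16^m-1}\Bigr)\ge\tfrac34u_k,\qquad y^{(k)}\cdot Ry^{(k)}\le1.15^2 .
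\]
The single mode $\zeta_k$ gives
\begin{equation}\label{eq:coarse}
\eta(T)\ge0.4\,u_k^2\min_{[1,16]}\Phi ,
\end{equation}
with $\Phi$ as in Eq.~\eqref{eq:Phi}. The minimum is positive because $\psi\ge0$.

\head{Step 4: the limit $\theta\to\pi/2$.} Fix $\delta\in(0,1)$. Decaying exponentials span a dense subspace of $L^2(0,\infty)$, and dilations act continuously on this space. We can thus choose $q$ close to one, $m_0$, and real $c_i$ such that $g(s)=\sum_{|i|\le m_0}c_i\exp(-q^{-i}s)$ satisfies
\[
\|g\|_2=1,\qquad\int_0^\infty\psi_v(s)g(s)\,ds\ge1-\delta\quad\text{for all }v\in[1,q].
\]
These choices depend only on $\psi$ and $\delta$.

We now let $\gamma\to1$. All the limits below are uniform in $k$, $T$, and the profile $(a_j)$. By triangularity and homogeneity, $Z_{j,j+m}$ is a continuous function of $\gamma$ and of $m$ consecutive ratios $\omega_{i+1}/\omega_i\in[\frac12,2]$. It equals $2$ at $\gamma=1$. Hence, for each fixed $m\ge1$,
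\[
Z_{j,j+m}\to2,\qquad R_{j,j+m}\to1,\qquad u_{j+m}/u_j\to1 .
\]
For large $p$, we also have $u_{j+m}/u_j\le q^{m/2}$ for all $m$.

Let $\sigma_j=\sum_iy^{(j)}_i$. By Eq.~\eqref{eq:rec}, any fixed number of leading entries of $y^{(j)}$ are eventually nonnegative, while Eq.~\eqref{eq:tail} controls the tails. Therefore, $1-o(1)\le\sigma_j\le\Pi_q$, and for $j,j'$ within $m_0$ of $k$,
\[
y^{(j)}\cdot u=u_k[\sigma_j+o(1)],\qquad y^{(j)}\cdot Ry^{(j')}=\sigma_j\sigma_{j'}+o(1).
\]
Take $\zeta=\sum_ic_i\zeta_{k+i}/\sigma_{k+i}$. Equation~\eqref{eq:modes} gives $\partial_a\E\zeta\ge u_kq^{k/2}[1-\delta-o(1)]$ and $\Var\zeta=q^k[1+o(1)]$. Thus,
\begin{equation}\label{eq:fine}
\eta(T)\ge[(1-\delta)^2-o(1)]\,u_k^2 .
\end{equation}

\head{Step 5: Dale's law.} By adding uncoupled stable units, we may assume that $\hat M_0$ has size $n\ge p$. Let $v\in\R^{n+1}$ be the positive constant unit vector. Choose an isometry $U$ from $\R^n$ onto $v^\perp$ with $U^\top e_1=\sqrt{n/(n+1)}\,b_0$. Set $m_E=(n+1)\|\hat M_0\|$, take $m_I>\max(m_E,r)$, and define
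\[
\hat A=\begin{pmatrix}rI-U\hat M_0U^\top+m_Evv^\top&-\sqrt{2m_Em_I}\;v\\ \sqrt{2m_Em_I}\;v^\top&r-m_I\end{pmatrix},\qquad b=e_1 .
\]
The first $n+1$ columns are nonnegative and the last is negative, as Dale's law requires. The matrix $rI-\hat A$ is orthogonally equivalent to
\[
\hat M_0\oplus\begin{pmatrix}-m_E&\sqrt{2m_Em_I}\\-\sqrt{2m_Em_I}&m_I\end{pmatrix}.
\]
The second block has positive trace and determinant, so it is stable. By Eq.~\eqref{eq:two}, the tangent of its angle is $2\sqrt{2m_Em_I}/(m_I-m_E)$, which is below $\tan\theta$ for large $m_I$. The whole network then has angle at most $\theta$.

The image under $U^\top$ of the excitatory activity evolves as the network of Step 2, with its input multiplied by $\sqrt{n/(n+1)}$. Hence, Eqs.~\eqref{eq:coarse} and \eqref{eq:fine} persist up to a factor $p/(p+1)$. If $T\in[e^j,e^{j+1}]$, Eq.~\eqref{eq:weights} gives $u_k^2\ge(3N_q)^{-1/p}a_j$. Equation~\eqref{eq:coarse} therefore provides a constant $c_\psi(\theta)$ bounded away from zero. Since $\delta$ is arbitrary, Eq.~\eqref{eq:fine} shows that it can be taken to tend to one.\done

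\section*{S6. Mutual information at finite amplitude}

We write $\|\cdot\|_{(p)}$ for the norm of $L^p(dT/T)$. We have $p^{3/(2p)}<1.74$, and $\ln(5\kappa)\le1.16\,\kappa$ for $\kappa\ge2$. Since $J$ and $\kappa$ are both homogeneous of degree two, Theorem 1 gives, for every waveform,
\begin{equation}\label{eq:homog}
\|J[\psi_T]\|_{(p)}\le45\,\kappa(\psi).
\end{equation}

\head{Proof of Theorem 3(a).} Let $\Delta[\psi]=\|\rho_\psi-1\|^2\le e^{\|\psi\|_2^2}-1$. Let $\psi^u(s)=\psi(s+u)$ be the stimulus received up to time $-u$, and let $\cZ_t$ be the Girsanov density up to time $t\le0$. Then $\E[\cZ_{-u}|x_{-u}]=\rho_{\psi^u}(x_{-u})$, and
\[
\cZ-1-B(\psi)=\int_{-\infty}^0(\cZ_t-1)\psi(-t)\,dB_t .
\]
For real $\varphi\in C_c^\infty$, the martingale $P_{-t}\varphi(x_t)$ has differential $\sqrt{2D}\,\nabla P_{-t}\varphi(x_t)\cdot dW_t$. It\^o's isometry gives $2D\int_0^\infty\|\nabla P_u\varphi\|^2du\le\|\varphi\|^2$, and
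\[
\E[\varphi(x_0)(\cZ-1-B(\psi))]=\sqrt{2D}\int_0^\infty\psi(u)\,\ip{b\cdot\nabla P_u\varphi}{\rho_{\psi^u}-1}\,du .
\]
By the Cauchy--Schwarz inequality and Eq.~\eqref{eq:var},
\[
\Delta[\psi]\le2J[\psi]+2\int_0^\infty\psi(u)^2\Delta[\psi^u]\,du .
\]
The same inequality holds for every shift of $\psi$, so Gr\"onwall's lemma applies. Using it for $\psi_T$, and noting that $(\psi_T)^{uT}=(\psi^u)_T$, we obtain
\[
\Delta[\psi_T]\le2J[\psi_T]+4\int_0^\infty\psi(u)^2\,e^{2\int_0^u\psi^2}J[(\psi^u)_T]\,du .
\]
Since $\kappa(\psi^u)\le\kappa(\psi)$, Minkowski's inequality and Eq.~\eqref{eq:homog} give $\|\Delta[\psi_T]\|_{(p)}\le90\,\kappa(\psi)e^{2\|\psi\|_2^2}$. Finally,
\[
I(T)\le\E\,D_{\rm KL}(\rho_{\Psi_T}\nu\,\|\,\nu)\le\E\,\Delta[\Psi_T],
\]
and Minkowski's inequality proves Eq.~\eqref{eq:mi}.\done

\head{Proof of Theorem 3(b).} The input chain is reversible. Given its present state, its past is therefore a copy of the same chain. At $T=1$, start two such copies from independent stationary states. Couple them by a common clock of rate $q_\downarrow$ that resets both to $0$, and let them move together after its first ring $\sigma$. Let $\Psi$ and $\Psi'$ be their levels divided by $\sqrt{2D}$.

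Each copy jumps at most once before $\sigma$. Hence, $V(\Psi-\Psi')\le4Ma$ and $\|\Psi-\Psi'\|_1\le Ma\sigma$. For a given input history, $x_0$ is Gaussian, with a fixed covariance and a mean that is linear in the input. Joint convexity of the relative entropy then gives
\[
I(T)\le\tfrac12\,\E\,J[(\Psi-\Psi')_T].
\]
By Eq.~\eqref{eq:homog} and $\E\sigma=1/q_\downarrow$, we conclude that $\|I\|_{(p)}\le90M^2a^2/q_\downarrow$.\done

\begin{thebibliography}{99}
\bibitem{murray} J. D. Murray \emph{et al.}, Nat. Neurosci. \textbf{17}, 1661 (2014).
\bibitem{shankar} K. H. Shankar and M. W. Howard, Neural Comput. \textbf{24}, 134 (2012).
\bibitem{bbn} G. Barzon, D. M. Busiello, and G. Nicoletti, \emph{Excitation-inhibition balance controls information encoding in neural populations}, arXiv:2406.03380.
\bibitem{azizpour} S. Azizpour, V. Priesemann, J. Zierenberg, and A. Levina, arXiv:2307.07794; arXiv:2602.09491.
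\bibitem{ghs} S. Ganguli, D. Huh, and H. Sompolinsky, Proc. Natl. Acad. Sci. USA \textbf{105}, 18970 (2008).
\bibitem{lee} J. Lee, \emph{Finite-horizon Fisher memory in two-sided power-bounded recurrent systems}, arXiv:2609.39800.
\bibitem{dambre} J. Dambre, D. Verstraeten, B. Schrauwen, and S. Massar, Sci. Rep. \textbf{2}, 514 (2012).
\bibitem{lahiri} S. Lahiri, J. Sohl-Dickstein, and S. Ganguli, arXiv:1603.07758.
\bibitem{chen} S. W. Chen and D. T. Limmer, \emph{Entropy production bounds the accuracy of computation in Markov networks}, arXiv:2608.23764.
\bibitem{hartich} D. Hartich, A. C. Barato, and U. Seifert, Phys. Rev. E \textbf{93}, 022116 (2016).
\bibitem{varadhan} S. R. S. Varadhan, Ann. Inst. H. Poincar\'e Probab. Statist. \textbf{31}, 273 (1995).
\bibitem{ohga} N. Ohga, S. Ito, and A. Kolchinsky, Phys. Rev. Lett. \textbf{131}, 077101 (2023).
\bibitem{gk} I. C. Gohberg and M. G. Krein, \emph{Theory and Applications of Volterra Operators in Hilbert Space} (American Mathematical Society, Providence, 1970).
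\bibitem{kato} T. Kato, J. Math. Soc. Japan \textbf{13}, 246 (1961).
\bibitem{takenaka} S. Takenaka, Japan. J. Math. \textbf{2}, 129 (1925).
\bibitem{mcintosh} A. McIntosh, Proc. Amer. Math. Soc. \textbf{32}, 430 (1972).
\bibitem{rajan} K. Rajan and L. F. Abbott, Phys. Rev. Lett. \textbf{97}, 188104 (2006).
\bibitem{bedrani} Y. Bedrani, F. Kittaneh, and M. Sababheh, Positivity \textbf{25}, 1601 (2021).
\end{thebibliography}

\end{document}
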